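\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\tr}{tr}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Proj}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{On the Gap between Measured and Sandwiched\\ R\'enyi Relative Entropies: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berta, Fawzi and Tomamichel proved that, for non-commuting positive definite states of a finite-dimensional system, the measured R\'enyi relative entropy lies strictly below the sandwiched one for $\alpha\in(\frac12,\infty)$ and strictly above it for $\alpha\in(0,\frac12)$. They also proved that general measurements give no advantage over projective ones. Their comparison rests on several variational formulas and on the Golden--Thompson and Araki--Lieb--Thirring inequalities together with their equality cases. We give a short, self-contained proof of both results. It consists of three substitutions into one form of Jensen's inequality, which we prove by expanding a square. In both ranges of $\alpha$, equality makes this square vanish, and the resulting matrix equation shows directly that the states commute.
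\end{abstract}

\section{Measured and Sandwiched Relative Entropies}

A classical divergence can be carried over to quantum states by maximizing it over measurements, or by choosing a non-commutative version of its formula. We compare the two constructions for the R\'enyi divergence.

Let $p$ be a probability vector and $q$ a non-negative vector on a finite set. For $\alpha\in(0,1)\cup(1,\infty)$, put
\begin{align}
D_\alpha(p\|q):=\frac{1}{\alpha-1}\log Q_\alpha(p\|q)\,,\qquad Q_\alpha(p\|q):=\sum_x p_x^\alpha q_x^{1-\alpha}\,,
\end{align}
and let $D_1(p\|q):=\sum_x p_x\log(p_x/q_x)$. Terms with $p_x=0$ vanish. A term with $p_x>0=q_x$ is $0$ for $\alpha<1$ and $+\infty$ for $\alpha\geq1$. Logarithms are natural.

Throughout, $\rho$ is a density operator and $\sigma$ a positive semidefinite operator on a finite-dimensional Hilbert space. A positive operator valued measure (POVM) is a finite family of operators $M_x\geq0$ with $\sum_xM_x=1$, and its statistics are $p_x=\tr[M_x\rho]$ and $q_x=\tr[M_x\sigma]$. The \emph{measured R\'enyi relative entropy} $D^\M_\alpha(\rho\|\sigma)$ is the supremum of $D_\alpha(p\|q)$ over all POVMs. We write $D^\Proj_\alpha(\rho\|\sigma)$ for the supremum over measurements in an orthonormal basis. For $\alpha=1$ these notions go back to Donald~\cite{donald} and to Hiai and Petz~\cite{hiaipetz}.

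We abbreviate
\begin{align}
s:=\frac{1-\alpha}{\alpha}\,,\qquad\text{so that}\qquad \alpha>\tfrac12\iff|s|<1\,.
\end{align}
For $\rho,\sigma>0$, the \emph{sandwiched R\'enyi relative entropy}~\cite{mdsft,wwy} is $D_\alpha(\rho\|\sigma):=\frac{1}{\alpha-1}\log Q_\alpha(\rho\|\sigma)$, where
\begin{align}
Q_\alpha(\rho\|\sigma):=\tr\big[(\sigma^{s/2}\rho\,\sigma^{s/2})^\alpha\big]=\tr\big[(\rho^{1/2}\sigma^s\rho^{1/2})^\alpha\big]\,.
\end{align}
At $\alpha=1$ it is Umegaki's relative entropy, $D_1(\rho\|\sigma):=\tr[\rho(\log\rho-\log\sigma)]$.

If $\rho,\sigma>0$ commute, then $D^\M_\alpha(\rho\|\sigma)=D_\alpha(\rho\|\sigma)$ for a classical reason. Measuring in a joint eigenbasis gives the value $D_\alpha(\rho\|\sigma)$, and the statistics of any other POVM arise from these by a stochastic map, which cannot increase the R\'enyi divergence~\cite{vanerven}. Our subject is the following result, which collects Theorems~2, 4, 6 and~7 and Proposition~5 of~\cite{bft}.

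\begin{theorem}[Berta, Fawzi and Tomamichel]\label{th:main}
Let $\rho$ be a density operator and $\sigma\geq0$.
\begin{itemize}
\item[(a)] For $\alpha\in(0,\infty)$, we have $D^\M_\alpha(\rho\|\sigma)=D^\Proj_\alpha(\rho\|\sigma)$.
\end{itemize}
Suppose in addition that $\rho,\sigma>0$ and $[\rho,\sigma]\neq0$.
\begin{itemize}
\item[(b)] For $\alpha\in(\frac12,\infty)$, we have $D^\M_\alpha(\rho\|\sigma)<D_\alpha(\rho\|\sigma)$.
\item[(c)] For $\alpha\in(0,\frac12)$, we have $D^\Proj_\alpha(\rho\|\sigma)>D_\alpha(\rho\|\sigma)$.
\end{itemize}
\end{theorem}

The hypotheses are those of the original theorems.\footnote{The abstract of~\cite{bft} also lists $\alpha=0$, but its Theorem~7 does not. For $\rho,\sigma>0$, both sides of (c) tend to $-\log\tr[\sigma]$ as $\alpha\to0$.} For $\alpha=1$ and projective measurements, (b) is due to Petz~\cite{petzsuff}.

In~\cite{bft}, part (a) follows from variational formulas for $D^\Proj_\alpha$ and the operator Jensen inequality. Parts (b) and (c) need considerably more: the variational formulas of Petz~\cite{petzvar} and of Frank and Lieb~\cite{franklieb}, the Golden--Thompson and Araki--Lieb--Thirring inequalities, the theorems of So~\cite{so} and Hiai~\cite{hiai} on their equality cases, and a stationarity condition at the optimizer. A second route to (b) leads through the theory of equality in data-processing~\cite{petzsuff,hiaimosonyi,lrd}, since a channel that preserves $D_\alpha$ can be reversed on the two states. This was proved by Jen\v{c}ov\'a~\cite{jencova1,jencova2}, and later with relative modular operators by Gao and Wilde~\cite{gaowilde} and by Wang and Wilming~\cite{wangwilming}. That theory does not cover (c).

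We show that Jensen's inequality, which is already used for (a), gives the whole theorem. Apart from one lemma, proved in the next section, we need only the spectral theorem, one-variable calculus and the compactness of the set of orthonormal bases.

\section{Jensen's Inequality for Orthogonal Decompositions}

For $t>0$, let $\ell_\beta(t):=(t^\beta-1)/\beta$ if $\beta\neq0$, and $\ell_0(t):=\log t$. The following is a special case of the operator Jensen inequality~\cite{davis,hansenpedersen}. Treating equality through resolvents is Petz' method~\cite{petzrev}, and the square in~\eqref{eq:square} appears in work of Carlen and Vershynina~\cite[Lem.~2.1]{carlenvershynina}.

\begin{lemma}\label{lm:jensen}
Let $\Delta>0$ act on a finite-dimensional Hilbert space, and let $\xi=\sum_k\xi_k$ be a finite sum of vectors with
\begin{align}\label{eq:orth}
\ip{\xi_k}{\xi_l}=\delta_{kl}\,w_k\qquad\text{and}\qquad\ip{\xi_k}{\Delta\xi_l}=\delta_{kl}\,w_k\mu_k\,,
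\end{align}
where $w_k\geq0$ and $\mu_k>0$. Then, for $\beta\in[-1,1]$,
\begin{align}\label{eq:jensen}
\ip{\xi}{\ell_\beta(\Delta)\xi}\leq\sum_kw_k\,\ell_\beta(\mu_k)\,.
\end{align}
If $|\beta|<1$, equality implies $\xi=\Delta\big(\sum_k\xi_k/\mu_k\big)$.
\end{lemma}

\begin{proof}
For $\lambda\geq0$, put $\eta_\lambda=\sum_k\xi_k/(\mu_k+\lambda)$. By~\eqref{eq:orth}, both $\ip{\xi}{\eta_\lambda}$ and $\ip{\eta_\lambda}{(\Delta+\lambda)\eta_\lambda}$ equal $\sum_kw_k/(\mu_k+\lambda)$. Hence
\begin{align}\label{eq:square}
f(\lambda):=\big\|(\Delta+\lambda)^{-1/2}\xi-(\Delta+\lambda)^{1/2}\eta_\lambda\big\|^2=\ip{\xi}{(\Delta+\lambda)^{-1}\xi}-\sum_k\frac{w_k}{\mu_k+\lambda}\,.
\end{align}
For $|\beta|<1$ we have
\begin{align}
\ell_\beta(t)=\kappa\int_0^\infty\Big(\frac1{1+\lambda}-\frac1{t+\lambda}\Big)\lambda^\beta\,d\lambda\,,\qquad\frac1\kappa=\int_0^\infty\frac{u^\beta\,du}{(1+u)^2}\,,
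\end{align}
because both sides vanish at $t=1$ and have derivative $t^{\beta-1}$ (substitute $\lambda=tu$). As $\|\xi\|^2=\sum_kw_k$, the right side of~\eqref{eq:jensen} exceeds the left by $\kappa\int_0^\infty f(\lambda)\lambda^\beta\,d\lambda\geq0$. Since $f$ is continuous on $[0,\infty)$, equality forces $f(0)=0$, that is, $\xi=\Delta\eta_0$. For $\beta=-1$ the excess is $f(0)\geq0$, and for $\beta=1$ it is zero.
\end{proof}

In our applications the vectors are matrices, or tuples of matrices, with the Hilbert--Schmidt inner product $\ip XY=\tr[X^\dagger Y]$.

\section{Optimality of Projective Measurements}

The idea of this section is that of~\cite{bft} (see also~\cite[Thm.~2]{fff}): a POVM is replaced by an eigenbasis of a weighted sum of its elements. We include the argument to keep the proof complete.

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
First let $\alpha\geq\frac12$, so that $|s|\leq1$. For $a,b\geq0$ we have
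\begin{align}\label{eq:phi}
\varphi(a,b):=\sup_{c>0}\big\{a\,\ell_{-s}(c)-bc\big\}=
\begin{cases}
(a^\alpha b^{1-\alpha}-\alpha a)/(\alpha-1)&\text{for }\alpha\neq1\,,\\
a\log(a/b)-a&\text{for }\alpha=1\,.
\end{cases}
\end{align}
Indeed, the expression is concave in $c$ and stationary at $c=(a/b)^\alpha$. If $a=0$ or $b=0$, let $c\to0$ or $c\to\infty$, respectively. Maximizing $D_\alpha(p\|q)$ over measurements therefore amounts to maximizing $\sum_x\varphi(p_x,q_x)$.

Take a POVM $\{M_x\}$ with statistics $p,q$, and numbers $c_x>0$. Diagonalize $\omega:=\sum_xc_xM_x>0$ as $\omega=\sum_k\omega_kP_k$ with rank-one projectors, and let $p',q'$ be the statistics of $\{P_k\}$. On tuples of matrices indexed by $x$, let $\Delta$ multiply the $x$-th entry by $c_x$, and put
\begin{align}
\xi_k=\big(M_x^{1/2}P_k\,\rho^{1/2}\big)_x\,.
\end{align}
Then $\ip{\xi_k}{\xi_l}=\tr[\rho P_kP_l]$ and $\ip{\xi_k}{\Delta\xi_l}=\tr[\rho P_k\omega P_l]$, so Lemma~\ref{lm:jensen} applies with $w_k=p'_k$ and $\mu_k=\omega_k$. Together with $\sum_xq_xc_x=\tr[\sigma\omega]=\sum_kq'_k\omega_k$, it gives
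\begin{align}
\sum_x\big(p_x\ell_{-s}(c_x)-q_xc_x\big)\leq\sum_k\big(p'_k\ell_{-s}(\omega_k)-q'_k\omega_k\big)\leq\sum_k\varphi(p'_k,q'_k)\,.
\end{align}
Taking the supremum over bases on the right and then over the $c_x$ on the left yields $D^\M_\alpha\leq D^\Proj_\alpha$. The opposite inequality holds by definition.

For $\alpha\in[\frac12,1)$ we have thus shown, without using $\tr[\rho]=1$, that $Q_\alpha(p\|q)$ has the same infimum over POVMs as over bases. Since $Q_\alpha(p\|q)=Q_{1-\alpha}(q\|p)$, exchanging $\rho$ and $\sigma$ settles $\alpha<\frac12$.
\end{proof}

\section{Strict Data-Processing for \texorpdfstring{$\alpha>\frac12$}{alpha > 1/2}}\label{sec:above}

For $\rho,\sigma>0$, the divergence $D_\alpha(p\|q)$ is a continuous function on the compact set of orthonormal bases. By (a), some basis therefore attains $D^\M_\alpha(\rho\|\sigma)$, and Theorem~\ref{th:main}(b) reduces to the following statement.

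\begin{prop}\label{prop:above}
Let $\rho,\sigma>0$ with $[\rho,\sigma]\neq0$, and let $\alpha\in(\frac12,\infty)$. Then the statistics $p,q$ of any measurement $\{P_x\}$ in an orthonormal basis satisfy $D_\alpha(p\|q)<D_\alpha(\rho\|\sigma)$.
\end{prop}

We use the relative modular operator from Wilde's proof of data-processing~\cite{wilde}, which extends that of Petz~\cite{petzquasi}. The equality analyses in~\cite{gaowilde,wangwilming} use operators of the same kind and are the closest earlier work. The shortcut here is that, for a measurement, the single condition $f(0)=0$ already gives commutativity. We need no recovery map and no description of the states that can be recovered.

\begin{proof}
Let $r_x=p_x/q_x$ and $R=\sum_xr_xP_x$, and define
\begin{align}
\tau=\rho^{1/2}R^{\alpha-1}\rho^{1/2}\,,\qquad\Delta(X)=\sigma X\tau^{-1}\,,\qquad\xi_x=P_x\,\rho^{1/2}\,.
\end{align}
Then $\xi=\rho^{1/2}$, and $\Delta>0$ because left multiplication by $\sigma$ and right multiplication by $\tau^{-1}$ are commuting positive definite maps. From $\rho^{1/2}\tau^{-1}\rho^{1/2}=R^{1-\alpha}$ we get
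\begin{align}
\ip{\xi_x}{\xi_y}=\delta_{xy}\,p_x\,,\qquad\ip{\xi_x}{\Delta\xi_y}=\tr[P_x\sigma P_yR^{1-\alpha}]=\delta_{xy}\,p_xr_x^{-\alpha}\,.
\end{align}
So Lemma~\ref{lm:jensen} applies with $w_x=p_x$, $\mu_x=r_x^{-\alpha}$ and $\beta=s$. Equality would give
\begin{align}
\rho^{1/2}=\Delta(R^\alpha\rho^{1/2})=\sigma R\,\rho^{-1/2}\,,\qquad\text{that is,}\qquad\rho=\sigma R\,.
\end{align}
Taking adjoints would then give $\rho=R\sigma$, and so $\rho\sigma=\sigma R\sigma=\sigma\rho$. This is excluded, and therefore
\begin{align}\label{eq:strict}
\ip{\rho^{1/2}}{\ell_s(\Delta)\rho^{1/2}}<\sum_xp_x\,\ell_s(r_x^{-\alpha})\,.
\end{align}

For $\alpha=1$ we have $\tau=\rho$ and $(\log\Delta)(X)=(\log\sigma)X-X\log\rho$. Thus~\eqref{eq:strict} reads $-D_1(\rho\|\sigma)<-D_1(p\|q)$, as claimed.

For $\alpha\neq1$, put $B=\rho^{1/2}\sigma^s\rho^{1/2}$. Since $\Delta^s(X)=\sigma^sX\tau^{-s}$ and $\sum_xp_xr_x^{-\alpha s}=Q_\alpha(p\|q)=\tr[\tau]$, inequality~\eqref{eq:strict} reads $\frac1s\tr[B\tau^{-s}]<\frac1s\tr[\tau]$. The convex function $b\mapsto b^\alpha/(\alpha-1)$ lies above its tangent at $t^{1/\alpha}$, which means that
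\begin{align}
\frac{b^\alpha}{\alpha-1}\geq-\frac1s\,b\,t^{-s}-t\qquad\text{for all }b,t>0\,.
\end{align}
Apply this to each pair of eigenvalues $b_i$ of $B$ and $t_j$ of $\tau$, multiply by the squared overlap of the corresponding vectors in orthonormal eigenbases, and sum. We obtain
\begin{align}
\frac{Q_\alpha(\rho\|\sigma)}{\alpha-1}\geq-\frac1s\tr[B\tau^{-s}]-\tr[\tau]>-\Big(\frac1s+1\Big)\tr[\tau]=\frac{Q_\alpha(p\|q)}{\alpha-1}\,.
\end{align}
For either sign of $\alpha-1$, this is the claim.
\end{proof}

\section{Reversal of Data-Processing for \texorpdfstring{$\alpha<\frac12$}{alpha < 1/2}}\label{sec:below}

Now $s>1$, so the exponent $\beta=s$ is no longer available. Instead we take $\beta=0$ and replace the product of a left and a right multiplication by their sum.

\begin{lemma}\label{lm:det}
Let $S,T>0$ have orthonormal eigenbases $\{u_i\}$ and $\{v_j\}$, with eigenvalues $a_i$ and $b_j$. If $[S,T]\neq0$, then
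\begin{align}\label{eq:det}
\sum_{i,j}|\ip{u_i}{v_j}|^2\log(a_i+b_j)<\log\det(S+T)\,.
\end{align}
\end{lemma}

\begin{proof}
Diagonalize $H:=S+T=\sum_kh_kE_k$ with rank-one projectors, and take
\begin{align}
\Delta(X)=SX+XT\,,\qquad\xi_k=E_k\,,\qquad\xi=1\,.
\end{align}
The matrices $u_iv_j^\dagger$ form an orthonormal eigenbasis of $\Delta$ with eigenvalues $a_i+b_j>0$, so the left side of~\eqref{eq:det} is $\ip{\xi}{(\log\Delta)\xi}$. By cyclicity of the trace, \eqref{eq:orth} holds with $w_k=1$ and $\mu_k=h_k$. Lemma~\ref{lm:jensen} thus bounds the left side by $\sum_k\log h_k=\log\det H$. Equality would give $1=SH^{-1}+H^{-1}T$. Since also $1=SH^{-1}+TH^{-1}$, the operator $T$ would commute with $H$, and hence with $S$.
\end{proof}

Theorem~\ref{th:main}(c) now follows by exhibiting one measurement.

\begin{prop}\label{prop:below}
Let $\rho,\sigma>0$ with $[\rho,\sigma]\neq0$, and let $\alpha\in(0,\frac12)$. Put
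\begin{align}
A=\sigma^{s/2}\rho\,\sigma^{s/2}\qquad\text{and}\qquad G=\sigma^{-s/2}A^{1-\alpha}\sigma^{-s/2}\,.
\end{align}
Then the statistics $p,q$ of the measurement in any orthonormal eigenbasis of $G$ satisfy $D_\alpha(p\|q)>D_\alpha(\rho\|\sigma)$.
\end{prop}

\begin{proof}
If $G$ commuted with $\sigma$, then so would $A^{1-\alpha}$, $A$ and $\rho$. Hence Lemma~\ref{lm:det} applies to $S=\sigma^{-s}$ and $T=\lambda G$ for every $\lambda>0$. Write $\sigma u_i=\sigma_iu_i$ and $Gv_j=g_jv_j$, and note that $S+T=\sigma^{-s/2}(1+\lambda A^{1-\alpha})\sigma^{-s/2}$. Subtracting $\log\det S$ from both sides of~\eqref{eq:det} gives
\begin{align}
\sum_{i,j}|\ip{u_i}{v_j}|^2\log(1+\lambda\sigma_i^sg_j)<\tr\big[\log(1+\lambda A^{1-\alpha})\big]\,.
\end{align}
Integrate this against $\lambda^{-1-1/s}\,d\lambda$. By scaling, $\int_0^\infty\log(1+\lambda t)\lambda^{-1-1/s}\,d\lambda$ is a constant times $t^{1/s}$, and the constant is positive and finite because $0<1/s<1$. Using $q_j=\sum_i|\ip{u_i}{v_j}|^2\sigma_i$ and $(1-\alpha)/s=\alpha$, we find
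\begin{align}\label{eq:araki}
\sum_jq_j\,g_j^{1/s}<\tr[A^\alpha]\,.
\end{align}
On the other hand, $\sum_jp_j/g_j=\tr[\rho G^{-1}]=\tr[A^\alpha]$. The weighted arithmetic-geometric mean inequality now yields
\begin{align}
Q_\alpha(p\|q)=\sum_j\Big(\frac{p_j}{g_j}\Big)^\alpha\big(q_jg_j^{1/s}\big)^{1-\alpha}\leq\alpha\sum_j\frac{p_j}{g_j}+(1-\alpha)\sum_jq_jg_j^{1/s}<\tr[A^\alpha]\,.
\end{align}
As $\tr[A^\alpha]=Q_\alpha(\rho\|\sigma)$ and $\alpha<1$, the claim follows.
\end{proof}

This completes the proof of Theorem~\ref{th:main}. The measurement is implicit in~\cite{bft}, since $G^{-1}$ is the optimizer in the variational formula of Frank and Lieb~\cite{franklieb}. Inequality~\eqref{eq:araki} is Araki's inequality~\cite{araki} with exponent $1/s$, in the strict form~\cite{hiai} that~\cite{bft} quotes. We have not found its derivation from Lemma~\ref{lm:det} in the literature.

\section{Conclusion}

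The three parts of Theorem~\ref{th:main} come from Lemma~\ref{lm:jensen} with three choices of $\Delta$: multiplication by outcome weights, the map $X\mapsto\sigma X\tau^{-1}$, and the map $X\mapsto SX+XT$. Each strict inequality is obtained together with its non-strict version, and Umegaki's relative entropy needs no additional tool.

The proof also locates the threshold. The integral in Lemma~\ref{lm:jensen} with $\beta=s$ converges exactly for $|s|<1$, and the integral in Proposition~\ref{prop:below} exactly for $s>1$. At $s=1$, both~\eqref{eq:strict} and~\eqref{eq:araki} become identities. The remaining steps of Sections~\ref{sec:above} and~\ref{sec:below} then give the two halves of the equality $D^\M_{1/2}(\rho\|\sigma)=D_{1/2}(\rho\|\sigma)$ for $\rho,\sigma>0$, which is due to Fuchs and Caves~\cite{fuchscaves}, and the eigenbasis of $G$ becomes their optimal measurement.

\end{document}
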